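\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\pr}{\mathop{\mathrm{pr}}}
\newcommand{\var}{\mathop{\mathrm{var}}\nolimits}
\newcommand{\cov}{\mathop{\mathrm{cov}}\nolimits}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{{\mathrm{T}}}

\begin{document}

\title{Exact ancillary separations and Fisher's problem of the Nile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fisherian assessment of a model calls for a statistic that has a known distribution under the model and carries the information left over from estimation. Outside transformation models and full exponential families, such statistics have generally been available only approximately. The present paper determines how much can be achieved exactly. For random samples from any dominated model, a formula is given for the largest limiting Fisher information about a departure that an exactly ancillary statistic can carry. One randomised statistic, exactly normal at every sample size, attains the bound for all departures at once. Randomisation is unnecessary in continuous curved exponential families defined by polynomial equations in the canonical parameter. There the maximum likelihood estimator has an exact ancillary complement, which is a function of the sufficient statistic and agrees to first order with the usual approximate ancillary. This solves Fisher's problem of the Nile for a class that includes the bivariate normal correlation and Behrens--Fisher models. For a normal mean on an analytic hypersurface, exact ancillaries recover either all of the information about departure or none, according to an explicit criterion. Applications include normal mixtures, and confidence sets of regression models with exact coverage for arbitrary bounded data.

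\medskip

\emph{Some key words}: Ancillary complement; Conditional inference; Convex integration; Curved exponential family; Martingale; Model adequacy; Similar test.
\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

Fisher (1936) asked whether the land of an Egyptian village can be divided among its households so that their yields stand in prescribed proportions, whatever the height of the flood. The land is the sample space, the height is the parameter, and the division is an ancillary statistic. His purpose was to extend his treatment of location and scale models, in which the configuration of the sample has a fixed distribution and supplies what the maximum likelihood estimator $\hat\theta$ omits. An ancillary $A$ for which $(\hat\theta,A)$ is sufficient is now called an ancillary complement.

Battey, Rasines and Tang (2025) give a new reason for wanting such a statistic. When the same data are used to reduce a large set of covariates and then to assess models, comparison with the reduced encompassing model is miscalibrated. They propose to assess each model on the co-sufficient and ancillary parts of the data, which in an ideal case hold all the information not spent on estimation. Their calculations are for the normal-theory linear model. They find that estimating a nuisance parameter disturbs calibration in small samples, and they leave more general models open.

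This raises the prior question of when the ideal separation exists. A sufficient statistic of higher dimension than the parameter does not come with an ancillary attached. For standard bivariate normal observations with unknown correlation, it is customary to settle for an approximate one. A normal mixture has neither a useful sufficient reduction nor a transitive group of symmetries.

The answer given here depends on the equations that the model satisfies, by which are meant its bounded unbiased estimators of zero. Such an estimator has only its mean fixed, whereas an ancillary must have its whole distribution fixed. It turns out that the first property can always be converted into the second, at every sample size, with no first-order loss of information. In particular, both models just mentioned have exact separations without loss.

\section{Related literature and summary of contributions}\label{secLiterature}

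\subsection{Exact versus approximate ancillarity}

For finitely many atomless distributions, Fisher's division exists by Lyapunov's convexity theorem (Neyman, 1946). For infinitely many it need not (Feller, 1938). A boundedly complete sufficient statistic, in particular, is independent of every ancillary (Basu, 1955). Ghosh, Reid and Fraser (2010) and Kagan and Malinovsky (2013) review later work.

The closest precedents concern similar tests. Wijsman (1958) saw that a polynomial restriction on the canonical parameter yields a differential operator whose range consists of unbiased estimators of zero, and used it to build randomised similar tests. His device is used twice below. Linnik (1968) develops the analytic theory of such tests. For the Behrens--Fisher problem he presents non-existence theorems for regular invariant critical regions, together with an irregular non-randomised solution for certain sample sizes. These results do not supply ancillary complements that approximate a prescribed statistic.

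Modern conditional inference relies instead on approximate ancillaries (Efron and Hinkley, 1978; Barndorff-Nielsen, 1980; Cox, 1980), whose order of accuracy can be improved successively (Skovgaard, 1986).

\subsection{Calibration of model checks}

Barber and Janson (2022) and Bhaduri \emph{et al.}~(2025) extend co-sufficient sampling to general models, at the price of an error in calibration. Battey and Reid (2026) pursue model assessment through induced replication. Finite-sample validity can also be secured conservatively, as in Berger and Boos (1994), or in the asymptotically efficient intervals of Romano and Wolf (2000) for a bounded mean. These give an inequality for a rejection probability, and not a statistic with a known distribution.

\subsection{Summary of contributions}

Theorem \ref{thmInfo} identifies the information available to exactly ancillary statistics in any dominated model. Theorem \ref{thmNile} gives efficient non-randomised ancillary complements in algebraic curved exponential families. Theorem \ref{thmNormal} gives a necessary and sufficient condition for normal means. To my knowledge all three are new.

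Two techniques are adapted from elsewhere. The construction of \S\ref{secOperational} follows the idea of replicating a function of a sum by a martingale, as in the central limit theorem of Shafer and Vovk (2001), and its multiplicative updating of a density is a discrete form of stochastic localisation (Eldan, 2013). Randomisation is removed by the Baire category form of convex integration, in the manner of De Lellis and Sz\'ekelyhidi (2009). Gutmann \emph{et al.}~(1991) prove a related purification theorem that preserves finitely many marginal distributions. All proofs are in Appendix \ref{appProofs}.

\section{Information for the assessment of model adequacy}\label{secInfo}

\subsection{Introduction}

Let $Y_1,\ldots,Y_n$ be independent with common distribution $P$ on a standard Borel space. A model is a set $\mathcal P$ of such distributions. A statistic is \emph{ancillary} if its distribution is exactly the same for all $P\in\mathcal P$. It is \emph{randomised} if it also depends on independent noise with a known distribution.

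A departure from $P\in\mathcal P$ is described by its score $g\in L^2_0(P)$, the space of square-integrable functions of mean zero. The Fisher information about the departure carried by a statistic $A$ is
\[
I_A(g)=\var_P\Bigl[\EE_P\Bigl\{\sum_{i=1}^n g(Y_i)\Bigm| A\Bigr\}\Bigr],
\]
while the whole sample carries $n\|g\|^2$.

\subsection{The constraints of a model}

A \emph{constraint} is a bounded measurable function $h(y_1,\ldots,y_m)$, for any $m$, such that $\EE_P h=0$ for every $P\in\mathcal P$. Its \emph{gradient} at $P$ is
\[
\psi_h(y)=\sum_{i=1}^m\EE_P(h\mid Y_i=y).
\]
For example, suppose that $u$ is a bounded vector function and that a polynomial $F$ satisfies $F(\EE_Pu)=0$ throughout the model. Evaluating the factors of each monomial at different observations gives a constraint, with gradient
\begin{equation}\label{eqPolyGrad}
\nabla F(\EE_Pu)^\T(u-\EE_Pu).
\end{equation}

Let $\mathcal N_P\subset L^2_0(P)$ be the closed linear span of the gradients of all constraints, and let $\Pi_P$ be the orthogonal projection onto it.

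\subsection{The information bound and its attainment}

\begin{theorem}\label{thmInfo}
Let $\mathcal P$ be any dominated model.

(i) Every ancillary statistic $A$, randomised or not, satisfies $I_A(g)\leq n\|\Pi_Pg\|^2$ for all $n$, all $P\in\mathcal P$ and all $g\in L^2_0(P)$.

(ii) There is a single sequence of randomised statistics $A_n$, each exactly a standard normal vector under every $P\in\mathcal P$, such that
\[
n^{-1}I_{A_n}(g)\rightarrow\|\Pi_Pg\|^2 \qquad \text{for all } P\in\mathcal P \text{ and } g\in L^2_0(P).
\]
\end{theorem}

For a parametric model that is differentiable in quadratic mean, let $\mathcal T_P$ be the span of the scores. Differentiating $\EE_Ph=0$ shows that $\mathcal N_P\subset\mathcal T_P^\perp$. An efficient estimator accounts for the component of $g$ in $\mathcal T_P$. Thus an exact ancillary can carry all the remaining information if and only if
\begin{equation}\label{eqLossless}
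\mathcal N_P=\mathcal T_P^\perp .
\end{equation}
In words, the model must be cut out to first order by its own constraints.

\section{An operational construction}\label{secOperational}

Constraints evaluated on disjoint blocks of observations give independent and identically distributed vectors $\xi_1,\ldots,\xi_N\in\RR^r$ with mean zero and $\|\xi_j\|\leq B$, where $B\geq1$ is known. Their distribution, including their covariance matrix $\Sigma$, is otherwise unknown. The aim is a statistic that is exactly normal and close to their normalised sum.

Reserve the last $N_0=\lceil N^{1/2}\rceil$ vectors, let $\hat\Sigma$ be the average of $\xi_j\xi_j^\T$ over these, and put $M=N-N_0$. With $\lambda=\log N$ and $\delta=(r\lambda)^{-1}$, define for $j\leq M$
\[
z_j=M^{-1/2}\xi_j,\qquad Z_j=z_1+\cdots+z_j,\qquad V_j=(1-j/M)\hat\Sigma+\delta^2I_r,
\]
where $Z_0=0$. Let $q_j$ be the $N(Z_j,V_j)$ density. If the $\xi_j$ were normal with covariance $\hat\Sigma$, then $q_j(a)$ would be a martingale, and a draw from $q_M$ would have marginal density $q_0$. The construction replaces each ratio $q_j/q_{j-1}$ by its linear approximation in $z_j$, which has mean one under every distribution allowed.

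Write $[u]$ for the point nearest to $u$ in the centred ball of radius $B\lambda$, and set
\[
\beta_j(a)=V_j^{-1}[a-Z_{j-1}],\qquad L_j(a)=\prod_{i\leq j}\{1+\beta_i(a)^\T z_i\},\qquad W_j=\int L_j(a)q_0(a)\,da .
\]
Then $|\beta_j^\T z_j|\leq\kappa:=B^2\lambda\delta^{-2}M^{-1/2}$. If $N<3$ or $\kappa>1/2$, take $V_0=I_r$ and let $\tilde A=A$ be independent standard normal noise. Otherwise let $\tau$ be the first $j$ with $W_j>1+1/\lambda$, or $M$ if there is none. Since $W_j\leq(1+\kappa)W_{j-1}$, we have $W_\tau\leq\bar w:=(1+1/\lambda)(1+\kappa)$. Therefore
\begin{equation}\label{eqKernel}
\hat q(a)=q_0(a)\,\frac{L_\tau(a)+\bar w-W_\tau}{\bar w}
\end{equation}
is a continuous probability density. Draw $\tilde A$ from $\hat q$ and put $A=V_0^{-1/2}\tilde A$.

\begin{proposition}\label{propExact}
(i) For every $N$ and every distribution as above, $\tilde A$ is exactly $N(0,V_0)$ given $V_0$. Hence $A$ is exactly $N(0,I_r)$.

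(ii) If $N\rightarrow\infty$ with $r$ and $B$ bounded by a fixed power of $\log N$ then, uniformly over these distributions,
\[
\tilde A=N^{-1/2}\sum_{j=1}^N\xi_j+o_p(1),\qquad \Sigma^{1/2}A=\tilde A+o_p(1),\qquad V_0=\Sigma+o_p(1).
\]
\end{proposition}

The quality of the variance estimate $\hat\Sigma$ affects only the approximation in (ii). It has no bearing on the calibration in (i).

\section{The problem of the Nile for curved exponential families}\label{secNile}

\subsection{Algebraic families}

Let each observation have density $\exp\{\eta^\T t(y)-K(\eta)\}$ with respect to a fixed measure, where $t(y)\in\RR^k$, and put $S_n=\sum_{i\leq n}t(Y_i)$. The model restricts $\eta$ to a set $\Gamma=\{\eta(\theta):\theta\in\Theta\}$ in the interior of the natural parameter space. Here $\Theta\subset\RR^d$ is open and connected, and $\eta(\cdot)$ is real analytic with Jacobian $\dot\eta$ of rank $d$. The family is curved, meaning that $\Gamma$ lies in no affine subspace of dimension $d$. Put $r=k-d$ and consider three conditions.

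\begin{itemize}
\item[(C1)] For some $m$, $S_m$ has a lower semicontinuous Lebesgue density.
\item[(C2)] There are real polynomials $F=(F_1,\ldots,F_r)$ that vanish on $\Gamma$ and whose Jacobian $\dot F$ has rank $r$ at some point of $\Gamma$.
\item[(C3)] On an open set of probability one, $\hat\theta=\hat\theta(S_n)$ is a continuous root of the likelihood equation with non-singular observed information.
\end{itemize}

If $S_j$ has any Lebesgue density then (C1) holds with $m=2j$, because a convolution of two densities is lower semicontinuous. Under (C2), analyticity gives rank $r$ for almost every $\theta$.

Condition (C3) holds for the maximum likelihood estimator if $\eta(\cdot)$ is injective and the likelihood tends to zero as $\theta$ leaves compact sets, locally uniformly for $s$ in an open set of probability one. Indeed the maximised log likelihood is convex in $s$, so the maximiser is almost everywhere unique. It is almost everywhere non-degenerate by Sard's theorem, and these two properties together persist in a neighbourhood.

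With $J=\nabla^2K(\eta)$, the standardised part of $S_n$ uncorrelated with the score is
\begin{equation}\label{eqApprox}
A_n^0(\eta)=n^{-1/2}(\dot FJ^{-1}\dot F^\T)^{-1/2}\dot FJ^{-1}\{S_n-n\nabla K(\eta)\}.
\end{equation}
Up to rotation, this is the common first-order form of the usual approximate ancillaries.

\begin{theorem}\label{thmNile}
Under (C1) and (C2), there is for each $n\geq m$ a non-randomised statistic $A_n=a_n(S_n)$, with $a_n:\RR^k\rightarrow\RR^r$ a Borel function, such that:

(i) $A_n$ is exactly $N(0,I_r)$ for every $\theta\in\Theta$;

(ii) for each $n$ at which (C3) holds, $S_n$ is almost surely a function of $(\hat\theta,A_n)$;

(iii) $A_n-A_n^0(\eta)\rightarrow0$ in probability at every $\eta\in\Gamma$ where $\dot F$ has rank $r$.
\end{theorem}

Part (i) is Fisher's division of the land, and part (ii) says that $A_n$ is an ancillary complement. By part (iii), $\|A_n\|^2$ differs by $o_p(1)$ from the Wald statistic for $F(\eta)=0$, under the model and hence under contiguous alternatives. Its null distribution is nevertheless exactly $\chi^2_r$.

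\subsection{Two classical examples}

For standard bivariate normal observations with correlation $\rho$, take $t=(y_1^2+y_2^2,\,y_1y_2)$ and $\eta=(-\tfrac12,\rho)/(1-\rho^2)$. Then $F=4\eta_1^2+2\eta_1-\eta_2^2$ vanishes on $\Gamma$, its gradient vanishes nowhere on $\Gamma$, and (C1) holds with $m=1$. So $\hat\rho$ has an exact ancillary complement within the minimal sufficient statistic at every sample size.

In the Behrens--Fisher problem, let each observation be a pair of independent normal variables with common mean $\mu$ and variances $\sigma_1^2,\sigma_2^2$. Then
\[
\eta=\bigl(\mu/\sigma_1^2,\,-1/(2\sigma_1^2),\,\mu/\sigma_2^2,\,-1/(2\sigma_2^2)\bigr),\qquad F=\eta_2\eta_3-\eta_1\eta_4 .
\]
For $n\geq2$, Theorem \ref{thmNile} gives a function of the two sample means and variances that is exactly standard normal and is asymptotically equivalent to Welch's statistic.

\subsection{A dichotomy for normal means}

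Some condition like (C2) is needed. For normal means the precise condition can be stated.

\begin{theorem}\label{thmNormal}
Let $Y_i\sim N(\mu,I_k)$, where $\mu$ lies in a connected real analytic hypersurface $\Gamma$. Consider entire functions $F$ on $\CC^k$, not identically zero, such that
\begin{equation}\label{eqEntire}
F=0\ \text{on }\Gamma,\qquad |F(z)|\leq C\exp(C\|z\|^2)\ \text{for some } C.
\end{equation}

(i) If there is no such $F$ then, for every $n$, every ancillary statistic is independent of $\bar Y$ and has the same distribution for all $\mu\in\RR^k$.

(ii) If there is such an $F$, there are non-randomised statistics $A_n$, $n\geq2$, that are exactly $N(0,1)$ throughout $\Gamma$. At almost every $\mu\in\Gamma$ they satisfy $A_n=n^{1/2}v_\mu^\T(\bar Y-\mu)+o_p(1)$, where $v_\mu$ is a unit normal to $\Gamma$.
\end{theorem}

The curve $\mu_2=\sin(\mu_1^2)$ therefore has an efficient exact ancillary. No arc of the curve $\mu_2=\sin(\mu_1^3)$ has an informative one. For if $F$ satisfied \eqref{eqEntire} on such an arc, then $F(z,\sin z^3)$ would vanish identically. For each $w\in(-1,1)$, the function $F(\cdot,w)$ would have at least a multiple of $R^3$ zeros in a large disc of radius $R$. Jensen's formula allows only $O(R^2)$ unless $F(\cdot,w)=0$, so $F$ would be zero.

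\section{Extensions to other settings}\label{secExtension}

\subsection{Models without a sufficient reduction}

Condition \eqref{eqLossless} can often be checked from moments.

\begin{proposition}\label{propRational}
Let $\{P_\theta:\theta\in\Theta\}$, with $\Theta\subset\RR^d$ open, be differentiable in quadratic mean. Let $u_1,u_2,\ldots$ be bounded functions whose span is dense in every $L^2(P_\theta)$. Suppose that for each $l$, outside a closed null subset of $\Theta$,
\[
\EE_\theta(u_1,\ldots,u_l)=R_l\{\phi_l(\theta)\},
\]
where $R_l$ is a rational map and $\phi_l$ is a local diffeomorphism into $\RR^d$. Then \eqref{eqLossless} holds for almost every $\theta$.
\end{proposition}

Latent class models satisfy this with the $u_j$ taken as cell indicators. So do mixtures of a fixed number of normal distributions with unknown weights, means $\mu_c$ and variances $\sigma_c^2$. Take the functions $\cos(ty)$ and $\sin(ty)$ for rational $t$. Any finite set of these frequencies lies in $\omega\mathbb Z$ for some $\omega>0$. The corresponding expectations are rational in the weights, $\tan(\omega\mu_c/2)$ and $\exp(-\omega^2\sigma_c^2/2)$.

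\subsection{Confidence sets of regression models}

Let $(x_i,Y_i)$ be independent copies of $(x,Y)\in[-1,1]^{p+1}$, with no other distributional assumption. Call a proper subset $\mathcal E$ of the covariates \emph{correct} if $\varepsilon=Y-x_{\mathcal E}^\T\theta$ satisfies $\EE(x\varepsilon)=0$ for some $\theta$. Put $\Omega_{\mathcal E}=\EE(x_{\mathcal E}x_{\mathcal E}^\T)$. Let $\tilde x$ be the vector of population residuals of the other covariates after linear regression on $x_{\mathcal E}$.

\begin{proposition}\label{propRegression}
For each $\mathcal E$ there are randomised statistics $(\tilde A,V_0)$ such that, whenever $\mathcal E$ is correct, $\tilde A$ is exactly $N(0,V_0)$ given $V_0$, for all $n$ and $p$. If also $p$ is fixed and $c=\det\Omega_{\mathcal E}>0$, then
\[
\tilde A=c\,n^{-1/2}\sum_{i=1}^n\tilde x_i\varepsilon_i+o_p(1),\qquad V_0=c^2\cov(\tilde x\varepsilon)+o_p(1).
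\]
\end{proposition}

Any function of $(\tilde A,V_0)$ can thus be calibrated against $N(0,V_0)$. This includes a function that first selects the most promising omitted variables and then tests them. With ties broken at random, the models not rejected at level $\alpha$ form a confidence set containing each correct model with probability exactly $1-\alpha$. Reporting only subsets of a reduced set $\hat{\mathcal E}$ lowers this by at most $\pr(\mathcal E\not\subset\hat{\mathcal E})$. Some restriction on the tails is unavoidable (Bahadur and Savage, 1956).

\section{Closing discussion}\label{secClosing}

Exact ancillarity is usually associated with symmetry or with sufficient reduction. Theorem \ref{thmInfo} shows that, to first order, it is governed by the model's unbiased estimators of zero, which many models possess in abundance.

The results have limits. The function $a_n$ in Theorem \ref{thmNile} comes from a category argument and is not claimed to be continuous; Linnik's results suggest that regularity cannot be expected in general. Nor is it unique. Lemma \ref{lemPure} places an ancillary complement near every sufficiently regular randomised ancillary, including pure noise, so it is part (iii) that makes the complement relevant. The construction \eqref{eqKernel} is explicit, but its tuning was chosen for ease of proof, and its power in small samples has not been studied.

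Two questions remain. One is whether efficiency in Proposition \ref{propRegression} can be kept when $p$ exceeds $n$. The other is whether the ancillary in Theorem \ref{thmNormal}(ii) can always be taken to be a function of $\bar Y$ alone.

\appendix

\section{Proofs and derivations}\label{appProofs}

Two standard limit theorems are used. First, if $U_b$ is the $U$-statistic of a constraint $h$ on $b$ observations, then (Hoeffding, 1948)
\begin{equation}\label{eqHoeffding}
b^{1/2}U_b-b^{-1/2}\sum_{i\leq b}\psi_h(Y_i)\rightarrow0\quad\text{in }L^2 .
\end{equation}
Second, standardised sums of independent identically distributed vectors with finite non-singular covariance converge to the normal law in total variation, provided that some partial sum has a density. This is Prokhorov's theorem; see Bally and Caramellino (2016) for the multivariate form.

\subsection{Proof of Proposition \ref{propExact}}

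\begin{proof}
(i) Condition on the reserved vectors. For fixed $a$, the vector $\beta_j(a)$ depends only on $z_1,\ldots,z_{j-1}$. Thus $L_j(a)$ and $W_j$ are martingales starting at one. Optional stopping gives $\EE L_\tau(a)=\EE W_\tau=1$, and so $\EE\hat q(a)=q_0(a)$.

(ii) Write $\tilde O$ for a bound that holds up to a fixed power of $\log N$. Then $\kappa=\tilde O(N^{-1/2})$, $\|V_j^{-1}\|=\tilde O(1)$ and $\EE\|\hat\Sigma-\Sigma\|=\tilde O(N^{-1/4})$.

Let $Q$ be the joint law of the data and a draw $a$ from $q_M$, so that $a=Z_M+\delta\zeta$ with $\zeta$ standard normal. Let $\mathcal G$ be the event that $\|a-Z_j\|\leq B\lambda$ for $0\leq j<M$. Doob's inequality gives $\EE\max_j\|Z_j\|^2\leq4B^2$, and hence $Q(\mathcal G^c)=O(\lambda^{-2})$.

On $\mathcal G$ we have $\beta_j=V_j^{-1}(a-Z_{j-1})$. Since $V_{j-1}=V_j+\hat\Sigma/M$, expansion of the determinant and the inverse gives
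\[
\log\frac{q_j(a)}{q_{j-1}(a)}=\beta_j^\T z_j-\frac12\mathrm{tr}\Bigl\{V_j^{-1}\Bigl(z_jz_j^\T-\frac{\hat\Sigma}{M}\Bigr)\Bigr\}-\frac{\beta_j^\T\hat\Sigma\beta_j}{2M}+\tilde O(N^{-2}).
\]
Also $\log(1+\beta_j^\T z_j)=\beta_j^\T z_j-(\beta_j^\T z_j)^2/2+\tilde O(N^{-3/2})$. Therefore $\varrho=L_Mq_0/q_M$ satisfies, on $\mathcal G$,
\begin{equation}\label{eqLogRatio}
\log\varrho=\frac12\sum_{j=1}^M\mathrm{tr}\Bigl\{(V_j^{-1}-\beta_j\beta_j^\T)\Bigl(z_jz_j^\T-\frac{\hat\Sigma}{M}\Bigr)\Bigr\}+\tilde O(N^{-1/2}).
\end{equation}

With $V_j^{-1}(a-Z_{j-1})$ substituted for $\beta_j$, the sum is a quadratic polynomial in $a$. Each of its $O(r^2)$ coefficients has the form $\sum_j\mathrm{tr}\{C_j(z_jz_j^\T-\hat\Sigma/M)\}$. Here $C_j$ depends only on $\hat\Sigma$ and $Z_{j-1}$, and $\EE(\|C_j\|^2\mid\hat\Sigma)=\tilde O(1)$ because $\EE\|Z_j\|^4=O(B^4)$. If $\hat\Sigma/M$ is replaced by $\Sigma/M$, the coefficient becomes a sum of martingale differences with $L^2$ norm $\tilde O(N^{-1/2})$. The replacement costs $\tilde O(N^{-1/4})$ in $L^1$. As $\|a\|\leq B\lambda$ on $\mathcal G$, equation \eqref{eqLogRatio} gives $\EE_Q(|\log\varrho|1_{\mathcal G})=\tilde O(N^{-1/4})$.

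Now $\EE_Q\varrho=\EE W_M=1$ and $(1-\varrho)_+\leq\min(1,|\log\varrho|)$. It follows that
\[
\EE\int|L_Mq_0-q_M|\,da=2\,\EE_Q(1-\varrho)_+=O(\lambda^{-2}).
\]
In particular $\EE|W_M-1|=O(\lambda^{-2})$, and Doob's maximal inequality gives $\pr(\tau<M)=O(\lambda^{-1})$. Since $\bar w\rightarrow1$, we conclude that $\EE\int|\hat q-q_M|\,da\rightarrow0$.

Under $Q$, $\|a-Z_M\|=O_p(\delta r^{1/2})=o_p(1)$. Thus $\tilde A=Z_M+o_p(1)$. The difference between $Z_M$ and $N^{-1/2}\sum_{j\leq N}\xi_j$ has mean square $O(B^2N_0/N)$, which proves the first assertion. The other two follow from $\|A\|=O_p(r^{1/2})$ and the operator-norm inequalities
\[
\|V_0^{1/2}-\Sigma^{1/2}\|\leq\|V_0-\Sigma\|^{1/2}\leq\delta+\|\hat\Sigma-\Sigma\|^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thmInfo}}

\begin{proof}
Write $G_n(g)=n^{-1/2}\sum_ig(Y_i)$.

(i) For bounded $\varphi$, the number $\EE_P\varphi(A)$ does not depend on $P\in\mathcal P$. Hence $h=\EE\{\varphi(A)\mid Y_1,\ldots,Y_n\}-\EE_P\varphi(A)$ is a constraint. With $g'=g-\Pi_Pg$,
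\[
\EE_P\{\varphi(A)G_n(g')\}=n^{-1/2}\langle\psi_h,g'\rangle=0 .
\]
As $\varphi$ is arbitrary,
\begin{equation}\label{eqProjection}
\EE_P\{G_n(g)\mid A\}=\EE_P\{G_n(\Pi_Pg)\mid A\}.
\end{equation}
The right-hand side has variance at most $\|\Pi_Pg\|^2$.

(ii) Let a probability measure $P_*$ dominate $\mathcal P$. For each $m$, choose a countable subset of the constraints in $m$ arguments with $|h|\leq1$ that is dense among them in $L^1(P_*^m)$. Bounded convergence in $P_*^m$-measure implies convergence in $L^2(P^m)$, and hence convergence of gradients. The gradients of the chosen constraints therefore span a dense subspace of $\mathcal N_P$ for every $P\in\mathcal P$. List these constraints as $h_1,h_2,\ldots$, inserting zeros so that $h_l$ has at most $l$ arguments.

Form $N=\lfloor n/b\rfloor$ blocks of size $b=\lceil\log (n+1)\rceil$. Let $\xi_j\in\RR^b$ be $b^{1/2}$ times the vector of $U$-statistics of $h_1,\ldots,h_b$ on block $j$. It has mean zero throughout the model, and $\|\xi_j\|\leq b$. Let $A_n$ be the statistic of Proposition \ref{propExact}, which is exactly standard normal.

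Fix $P$ and $l$. The errors in \eqref{eqHoeffding} are independent across blocks and have mean zero, so the $l$th coordinate of $N^{-1/2}\sum_j\xi_j$ is $G_n(\psi_{h_l})+o_p(1)$. By Proposition \ref{propExact}(ii), for any finite linear combination $\psi$ of these gradients, $G_n(\psi)$ differs by $o_p(1)$ from a function of $A_n$. The variables $G_n(\psi)^2$ are uniformly integrable, so truncation of that function gives
\[
G_n(\psi)-\EE_P\{G_n(\psi)\mid A_n\}\rightarrow0\quad\text{in }L^2.
\]
Since $G_n$ is an isometry, this extends to all $\psi\in\mathcal N_P$. Take $\psi=\Pi_Pg$ and use \eqref{eqProjection}.
\end{proof}

\subsection{A randomised ancillary for curved families}

\begin{lemma}\label{lemRandom}
Consider an exponential family satisfying (C1), and any set $\Gamma$ in the interior of its natural parameter space. Let $h$ be an $\RR^r$-valued constraint for $\Gamma$, and put $G(\eta)=\EE_\eta h$. There are randomised statistics $A_n'$ that are exactly $N(0,I_r)$ on $\Gamma$ and have continuous conditional densities given the data. At each $\eta\in\Gamma$ where $\dot G$ has rank $r$, they satisfy $A_n'=A_n^0(\eta)+o_p(1)$, with $\dot G$ in place of $\dot F$ in \eqref{eqApprox}.
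\end{lemma}

\begin{proof}
By sufficiency, $\bar h_b=\EE(U_b\mid S_b)$ is a constraint with the same bound as $h$. We first show that it is asymptotically linear in $S_b$, a fact of the kind established by Portnoy (1977).

Fix $\eta\in\Gamma$. Since $\cov(\psi_h,t)=\dot G$, we have $\psi_h=\ell+\ell'$, where $\ell=\dot GJ^{-1}(t-\nabla K)$ and $\ell'$ is uncorrelated with $t$. Let $R=b^{-1/2}\sum_{i\leq b}\ell'(Y_i)$ and $X=b^{-1/2}(S_b-b\nabla K)$. Then $\EE|\EE(R\mid X)|=\EE\{R\,\sigma_b(X)\}$ for some function $\sigma_b$ bounded by one, working with one coordinate of $R$ at a time.

Split $R=R'+R''$ and $X=X'+X''$, where the second terms involve the last $\lceil\epsilon b\rceil$ observations. The contribution of $R''$ is $O(\epsilon^{1/2})$. By Prokhorov's theorem, that of $R'$ is $\EE\{R'\bar\sigma_b(X')\}+o(1)$, where $\bar\sigma_b$ is the convolution of $\sigma_b$ with $N(0,\epsilon J)$. The functions $\bar\sigma_b$ are uniformly bounded and uniformly Lipschitz. The pair $(R',X')$ converges in law to independent centred normal variables, and $R'$ is uniformly integrable. By the Arzel\`a--Ascoli theorem, this contribution tends to zero.

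Letting $\epsilon\rightarrow0$ gives $\EE(R\mid S_b)\rightarrow0$ in $L^1$. The convergence holds in $L^2$ because $\|R\|^2$ is uniformly integrable. With \eqref{eqHoeffding}, it follows that
\[
b^{1/2}\bar h_b-b^{-1/2}\sum_{i\leq b}\ell(Y_i)\rightarrow0\quad\text{in }L^2 .
\]
Apply Proposition \ref{propExact} to $\xi_j=b^{1/2}\bar h_b$, evaluated on blocks of size $b=\lceil\log(n+1)\rceil$. The covariance of $\xi_j$ tends to $\dot GJ^{-1}\dot G^\T$, and the result follows.
\end{proof}

\subsection{Removal of the randomisation}

Fix $n\geq m$. Translate the canonical parameter so that $0\in\Gamma$ and $K(0)=0$, and let $f$ be the density of $S_n$ at $\eta=0$. Let $\mathcal K$ be the set of probability measures $\pi$ on $\RR^k\times\RR^r$ with the following two properties: the $s$-marginal of $\pi$ has density $f$, and for every $\eta\in\Gamma$ the $a$-marginal of $e^{\eta^\T s-nK(\eta)}\pi$ is $N(0,I_r)$. These are the joint laws of $S_n$ and a randomised standard normal ancillary.

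Give $\mathcal K$ the topology of weak convergence. Both marginals are fixed, so $\mathcal K$ is tight and each function $e^{\eta^\T s}$ is uniformly integrable over it. Thus $\mathcal K$ is compact and metrisable. Let $\mathcal K_0$ consist of the members with a lower semicontinuous Lebesgue density. For a polynomial $H$, write $H^*$ for its homogeneous part of highest degree.

\begin{lemma}\label{lemPure}
Let $H$ be a non-zero real polynomial vanishing on $\Gamma$. Let $T$ be a smooth real function with $H^*(\nabla T)\neq0$ on an open set $\Omega\subset\RR^k$ of probability one. Then every neighbourhood in $\mathcal K$ of a member of $\mathcal K_0$ contains a law under which, almost surely, $a$ is a function of $s$ and $s$ is a function of $(T(s),a)$.
\end{lemma}

\begin{proof}
\emph{Step 1: oscillations that preserve ancillarity.} Let $w$ be the lower semicontinuous density of a member of $\mathcal K_0$. The set $O=\{w>0\}\cap(\Omega\times\RR^r)$ is open and has probability one. Call $c$ \emph{admissible} if it is smooth with compact support in $O$, satisfies $|c|\leq w/2$, and has $\int c(s,a)\,da=0$ for every $s$. For such $c$, put
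\[
u_\nu=H(-\partial_s)\,\mathrm{Re}\Bigl\{\frac{c(s,a)\,e^{i\nu T(s)}}{H^*(-i\nu\nabla T(s))}\Bigr\}.
\]
The leading term arises when all the derivatives fall on the exponential. Hence $u_\nu=c\cos(\nu T)+O(1/\nu)$ uniformly, and $u_\nu$ vanishes outside the support of $c$.

We have $\int u_\nu\,da=0$. Integration by parts shows that $\int e^{\eta^\T s}u_\nu\,ds$ is a multiple of $H(\eta)$, and so is zero on $\Gamma$. Since $w$ has a positive minimum on the support of $c$, it follows that $w+u_\nu\in\mathcal K_0$ for large $\nu$.

As $\nabla T\neq0$ on $\Omega$, the map $T$ sends absolutely continuous measures to absolutely continuous measures. By the Riemann--Lebesgue lemma, when integrated against a fixed integrable function on $O$,
\begin{equation}\label{eqRL}
\cos(\nu T)\rightarrow0,\qquad\cos^2(\nu T)\rightarrow\tfrac12,\qquad\cos^3(\nu T)\rightarrow0 .
\end{equation}
In particular $w+u_\nu\rightarrow w$ in $\mathcal K$.

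\emph{Step 2: residual variances.} With $\Phi$ the standard normal distribution function, consider the $r+k$ pairs
\[
\text{(a)}\quad(\chi,X)=(\Phi(a_j),\,s),\qquad\qquad\text{(b)}\quad(\chi,X)=(\Phi(s_j),\,(T(s),a)).
\]
For each pair put $\Delta(\pi)=\EE_\pi\var_\pi(\chi\mid X)$. This is the infimum of $\int\{\chi-\varphi(X)\}^2d\pi$ over bounded continuous $\varphi$. Each such integral is continuous on $\mathcal K$, because its integrand is bounded and is continuous on $\Omega\times\RR^r$. So $\Delta$ is upper semicontinuous. The law we seek is one at which all $r+k$ functionals vanish.

\emph{Step 3: reduction of a residual variance.} Fix one pair and $w\in\mathcal K_0$ with $\Delta=\Delta(w)>0$. Put $e=\chi-\EE_w(\chi\mid X)$, so that $|e|\leq1$ and $\int e^2w=\Delta$. We claim that there are an admissible $c$ and a function $\omega$ of $X$ such that
\begin{equation}\label{eqCorrelate}
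|\omega|\leq1,\qquad\int e\,\omega\,c\geq\Delta/9 .
\end{equation}
Choose non-negative smooth functions $w_l$, compactly supported in $O$, that increase to $w$ on $O$.

In case (a), let $f_l(s)=\int w_l\,da$ and $m_l(s)=\int\chi w_l\,da$, and put
\[
c_l=\frac{w_l\,(\chi f_l-m_l)}{4(f_l+1/l)} .
\]
These functions are admissible, and they converge to $we/4$ in $L^1$ by dominated convergence. Thus \eqref{eqCorrelate} holds with $\omega=1$ and $c=c_l$ for large $l$.

In case (b), choose smooth functions $e_l$ with $|e_l|\leq1$ and $e_l\rightarrow e$ in $L^1(w)$. For large $l$, the function $c_0=w_le_l/4$ satisfies $\int ec_0>2\Delta/9$. Put $\omega=\cos(\nu'a_1)$ and
\[
c=\frac{\partial}{\partial a_1}\Bigl\{\frac{c_0\sin(\nu'a_1)}{\nu'}\Bigr\}=c_0\,\omega+O(1/\nu').
\]
This is admissible for large $\nu'$, and $\int e\omega c\rightarrow\frac12\int ec_0$ as $\nu'\rightarrow\infty$. So \eqref{eqCorrelate} holds again.

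Now fix $c$ and $\omega$. In both cases $\EE_w(\chi\mid X)+\gamma\omega\cos(\nu T)$ is a function of $X$. Using it to predict $\chi$ and applying \eqref{eqRL}, we find
\[
\Delta(w+u_\nu)\leq\int\{e-\gamma\omega\cos(\nu T)\}^2(w+u_\nu)\rightarrow\Delta-\gamma\int e\omega c+\frac{\gamma^2}{2}\int\omega^2w .
\]
With $\gamma=\Delta/9$, the limit is at most $\Delta-\Delta^2/162$. Hence every neighbourhood of $w$ contains a member of $\mathcal K_0$ whose residual variance is at most $\Delta-\Delta^2/200$.

\emph{Step 4: category.} By repeating Step 3, the infimum of $\Delta$ over any non-empty relatively open subset of $\mathcal K_0$ is zero. So for each pair and each integer $l$, the set $\{\Delta<1/l\}$ is open and dense in the closure of $\mathcal K_0$. That closure is a compact metric space. By Baire's theorem, the intersection of these countably many sets is dense in it.
\end{proof}

\subsection{Proof of Theorem \ref{thmNile}}

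\begin{proof}
\emph{A randomised solution.} Let $f_m$ be the lower semicontinuous density of $S_m$ at $\eta=0$. Take a smooth $\varphi\geq0$, not identically zero, with compact support in the open set $\{f_m>0\}$. Following Wijsman (1958), let $h$ be the function $\{F(-\partial)\varphi\}/f_m$ evaluated at $S_m$. It is bounded, and integration by parts gives
\[
\EE_\eta h=F(\eta)\,e^{-mK(\eta)}\int e^{\eta^\T s}\varphi(s)\,ds .
\]
Thus $h$ is a constraint. On $\Gamma$ the Jacobian of its mean is a positive multiple of $\dot F$, and the multiple cancels in \eqref{eqApprox}.

Apply Lemma \ref{lemRandom} to the first $n-m$ observations to obtain $A'$, taking independent noise if $n=m$. Let $q'(a)$ be the conditional density of $A'$ given the data. The law $\pi_n$ of $(S_n,A')$ at $\eta=0$ belongs to $\mathcal K$ and has density $\EE\{q'(a)f_m(s-S_{n-m})\}$. This is lower semicontinuous by Fatou's lemma, so $\pi_n\in\mathcal K_0$.

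\emph{Choice of $H$ and $T$.} If (C3) fails at $n$, take $H=F_1$ and any linear $T$ with $H^*(\nabla T)\neq0$. Suppose now that (C3) holds.

The complex polynomials vanishing on $\Gamma$ form a prime ideal, since $\eta(\cdot)$ is analytic and $\Theta$ is connected. Its variety is therefore irreducible, and by (C2) has dimension at most $d$. The leading forms $H^*$ of the members of an ideal define a cone of the same dimension as its variety (Cox, Little and O'Shea, 2015, Ch.~9). This cone can contain only finitely many $d$-dimensional linear subspaces, since each would be an irreducible component.

If every leading form vanished on every tangent space of $\Gamma$, the tangent space would take finitely many values. It would then be constant by continuity, and $\Gamma$ would not be curved. Taking real and imaginary parts, we obtain a real polynomial $H$, vanishing on $\Gamma$, for which $v\mapsto H^*\{\dot\eta(\theta)v\}$ is a non-zero polynomial at some $\theta$. By analyticity it is non-zero at almost every $\theta$.

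By the implicit function theorem, $\hat\theta$ is smooth on the open set in (C3). There
\[
\nabla_s(v^\T\hat\theta)=\dot\eta(\hat\theta)\,\hat\jmath^{\,-1}v,
\]
where $\hat\jmath$ is the observed information. In particular $\hat\theta$ is a submersion, so inverse images of null sets are null. For almost every $s$, therefore, $H^*\{\nabla_s(v^\T\hat\theta)\}$ is a non-zero polynomial in $v$. By Fubini's theorem there is a $v$ for which it is non-zero at almost every $s$. Take $T=v^\T\hat\theta$.

\emph{Conclusion.} Let $D$ be the open set of interior canonical parameters at which $\dot F$ has rank $r$, and let $D_n$ be compact sets increasing to $D$. For $\pi\in\mathcal K$ and $\eta\in D$, put
\[
d_n(\pi,\eta)=\int\min\{1,\|a-A_n^0(\eta)\|\}\,e^{\eta^\T s-nK(\eta)}\,d\pi ,
\]
with $A_n^0(\eta)$ evaluated at $S_n=s$. This is continuous in $\pi$. It is continuous in $\eta$ uniformly over $\pi$, because the $s$-marginal is fixed. Thus the laws with
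\[
\sup_{\eta\in D_n}|d_n(\pi,\eta)-d_n(\pi_n,\eta)|<1/n
\]
form a neighbourhood of $\pi_n$. Choose a law in it by Lemma \ref{lemPure}, and let $a=a_n(s)$ be the corresponding function.

Membership of $\mathcal K$ gives (i). Under (C3), $S_n$ is almost surely a function of $(v^\T\hat\theta,A_n)$ at $\eta=0$. All members of the family are equivalent, so (ii) follows. Lemma \ref{lemRandom} gives $d_n(\pi_n,\eta)\rightarrow0$ for $\eta\in\Gamma\cap D$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thmNormal}}

\begin{proof}
(i) Let $A$ be ancillary, and let $p_0$ be the common probability of an event $\{A\in E\}$ on $\Gamma$. By sufficiency, $h(\bar Y)=\pr(A\in E\mid\bar Y)-p_0$ does not depend on $\mu\in\RR^k$. Its mean $F(\mu)$ is the convolution of $h$ with a normal density. So $F$ extends to an entire function with $|F(z)|\leq\exp(n\|\mathrm{Im}\,z\|^2/2)$, and it vanishes on $\Gamma$. By hypothesis $F=0$, and hence $h=0$ almost everywhere. Both assertions follow.

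(ii) Replacing $F$ by one of $F(z)+\overline{F(\bar z)}$ and $i\{F(z)-\overline{F(\bar z)}\}$, we may take it to be real on $\RR^k$. Not all its derivatives vanish identically on $\Gamma$, and by Cauchy's inequalities each satisfies a growth bound of the same form. Passing to a suitable derivative, we may suppose that $F$ vanishes on $\Gamma$ but $\nabla F$ does not vanish identically there. By analyticity, $\nabla F\neq0$ almost everywhere on $\Gamma$.

Put $G(z)=F(z)\exp(-2Cz^\T z)$, so that $|G(x+iy)|\leq C\exp(3C\|y\|^2)$. Let $\zeta,\zeta'$ be independent $N(0,I_k)$ vectors. For an integer $m>6C$, the function $h(x)=\EE\,G(x+im^{-1/2}\zeta)$ is real and bounded. By the mean value property of entire functions,
\[
\EE_\mu h(\bar Y_m)=\EE\,G\{\mu+m^{-1/2}(\zeta'+i\zeta)\}=G(\mu),
\]
where $\bar Y_m$ is the mean of $m$ observations. Thus $h(\bar Y_m)$ is a constraint, and on $\Gamma$ the gradient of $G$ is a positive multiple of $\nabla F$. Lemma \ref{lemRandom} gives a randomised $A_n'$ with the stated properties and $v_\mu=\nabla F/\|\nabla F\|$.

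By sufficiency, the conditional law of $A_n'$ given $\bar Y$ does not depend on $\mu$. With $Y_{i1}$ the first coordinate of $Y_i$, the variable $\Phi\{(Y_{11}-Y_{21})/\surd2\}$ is uniform and independent of $\bar Y$. Let $A_n$ be the conditional quantile function of $A_n'$ evaluated at this variable. Then $(\bar Y,A_n)$ has the same law as $(\bar Y,A_n')$.
\end{proof}

\subsection{Proof of Proposition \ref{propRational}}

\begin{proof}
Fix $l$, put $u=(u_1,\ldots,u_l)$, and let $\mathcal V$ be the Zariski closure of the image of $R_l$. Any real polynomial $F$ vanishing on $\mathcal V$ satisfies $F(\EE_\theta u)=0$ for almost every $\theta$, and so for every $\theta$ by continuity. It therefore defines a constraint with gradient \eqref{eqPolyGrad}.

Outside a proper algebraic subset of its domain, a rational map takes its values at smooth points of the closure of its image, and its derivative maps onto the tangent space there (Harris, 1992, Lecture 14). So for almost every $\theta$, the vectors $\nabla F(\EE_\theta u)$ comprise all $v$ with $v^\T\partial_\theta\EE_\theta u=0$. This last equation says that $v^\T u$ is uncorrelated with the scores.

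Discarding countably many null sets, we see that $\mathcal N_P$ contains every element of $\mathcal T_P^\perp$ in the span of the centred $u_j$. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. This gives \eqref{eqLossless}.
\end{proof}

\subsection{Proof of Proposition \ref{propRegression}}

\begin{proof}
For $j\notin\mathcal E$, consider
\[
F_j=\det\begin{pmatrix}\Omega_{\mathcal E}&\EE(x_{\mathcal E}Y)\\ \EE(x_jx_{\mathcal E}^\T)&\EE(x_jY)\end{pmatrix}.
\]
This is a polynomial in the means of bounded functions. It vanishes when $\mathcal E$ is correct, because the last column is then a linear combination of the others. It therefore defines a constraint, bounded by $(|\mathcal E|+1)!$.

Take blocks of size $b=\max\{\lceil\log(n+1)\rceil,|\mathcal E|+1\}$. Apply Proposition \ref{propExact} to $b^{1/2}$ times the block $U$-statistics of these constraints. Part (i) of that proposition gives the exact law.

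When $c>0$, $F_j$ is $\det\Omega_{\mathcal E}$ times the mean product of the residuals of $x_j$ and $Y$ on $x_{\mathcal E}$. That mean is zero under the model, so the gradient of the constraint is $c\,\tilde x_j\varepsilon$. The limits now follow from \eqref{eqHoeffding} and Proposition \ref{propExact}(ii).
\end{proof}

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27, 1115--1122.
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22, 2442--2485.
\item Barber, R.~F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.}, 50, 2514--2544.
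\item Barndorff-Nielsen, O.~E. (1980). Conditionality resolutions. \emph{Biometrika}, 67, 293--310.
\item Basu, D. (1955). On statistics independent of a complete sufficient statistic. \emph{Sankhy\=a}, 15, 377--380.
\item Battey, H., Rasines, D.~G. and Tang, Y. (2025). Post-reduction inference for confidence sets of models. arXiv preprint.
\item Battey, H. and Reid, N. (2026). Induced replication and the assessment of models. arXiv:2603.27718.
\item Berger, R.~L. and Boos, D.~D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}, 89, 1012--1016.
\item Bhaduri, R., Bhattacharyya, A., Barber, R.~F. and Janson, L. (2025). Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281.
\item Cox, D.~A., Little, J. and O'Shea, D. (2015). \emph{Ideals, Varieties, and Algorithms}, 4th edition. Springer.
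\item Cox, D.~R. (1980). Local ancillarity. \emph{Biometrika}, 67, 279--286.
\item De Lellis, C. and Sz\'ekelyhidi, L. (2009). The Euler equations as a differential inclusion. \emph{Ann. of Math.}, 170, 1417--1436.
\item Efron, B. and Hinkley, D.~V. (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. \emph{Biometrika}, 65, 457--487.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 532--569.
\item Feller, W. (1938). Note on regions similar to the sample space. \emph{Statist. Res. Mem.}, 2, 117--125.
\item Fisher, R.~A. (1936). Uncertain inference. \emph{Proc. Amer. Acad. Arts Sci.}, 71, 245--258.
\item Ghosh, M., Reid, N. and Fraser, D.~A.~S. (2010). Ancillary statistics: a review. \emph{Statist. Sinica}, 20, 1309--1332.
\item Gutmann, S., Kemperman, J.~H.~B., Reeds, J.~A. and Shepp, L.~A. (1991). Existence of probability measures with given marginals. \emph{Ann. Probab.}, 19, 1781--1797.
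\item Harris, J. (1992). \emph{Algebraic Geometry: A First Course}. Springer.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 293--325.
\item Kagan, A.~M. and Malinovsky, Y. (2013). On the Nile problem by Sir Ronald Fisher. \emph{Electron. J. Stat.}, 7, 1968--1982.
\item Linnik, Yu.~V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Neyman, J. (1946). Un th\'eor\`eme d'existence. \emph{C. R. Acad. Sci. Paris}, 222, 843--845.
\item Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. \emph{Ann. Statist.}, 5, 522--529.
\item Romano, J.~P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.}, 28, 756--778.
\item Shafer, G. and Vovk, V. (2001). \emph{Probability and Finance: It's Only a Game!} Wiley.
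\item Skovgaard, I.~M. (1986). Successive improvement of the order of ancillarity. \emph{Biometrika}, 73, 516--519.
\item Wijsman, R.~A. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.}, 29, 1028--1045.
\end{list}
}

\end{document}
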